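\documentclass[12pt]{iopart}
\usepackage{amssymb,amsthm}
\renewcommand{\d}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\cT}{{\cal T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title[Tuning width and firing irregularity]{Narrow orientation tuning
limits firing irregularity in the mean field theory of a balanced hypercolumn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how sharp tuning and irregular firing constrain each other in the
stationary mean field theory of Lerchner, Sterner, Hertz and Ahmadi. The neurons
are leaky integrate-and-fire units with constant external input and no refractory
period, and the recurrent noise is fully self-consistent. Let $J_s$ be the scale
of the synapses and $w$ the tuning width, including the column spacing. For
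counting windows in a fixed interval, we prove that the network-averaged Fano
factor is below 1 at every contrast unless $w\ge c/J_s^2$. This is sharp up to
the constant: at high contrast, every positive value of the Fano factor is
attained, for some window in the interval, by a solution with $w\le C/J_s^2$.
All high-contrast solutions with bounded coupling and a Fano factor of order one
are asymptotically critical, and their active neurons pass the variance of their
input on to their spike counts unchanged. For narrow tuning resolved by many
columns, this gives high-contrast solutions whose Fano factor is below 1 at the
preferred orientation and above 1 at an orientation that elicits at least half
the preferred rate. The numerically observed rule that the Fano factor stays on
one side of 1 therefore does not hold throughout the theory.
\end{abstract}

\section{Introduction}

Cells in primary visual cortex combine two properties. They respond to a narrow
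range of orientations, and their spike counts vary at least as much as those of a
Poisson process. Lerchner \etal \cite{LSHA} obtained both from one model, a
balanced hypercolumn whose mean field equations fix the rates and the
spike-train correlations together. In their theory the tuning width is set by
the ratio $\epsilon/\gamma$ of the modulations of the input and the connectivity,
and it tends to zero as this ratio tends to 1. The Fano factor, which they
computed numerically, grows with the synaptic scale $J_s$. They also found that
its average lies on the same side of 1 at all orientations, and that it peaks at
the preferred orientation when it is well above 1. It is natural to ask how far
the tuning can be sharpened before the irregularity is lost, and whether this
rule about the Fano factor is a general property of the equations.

Later work has dealt with the spatial structure and with the temporal
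correlations largely separately. Balanced rings have been analysed for binary
neurons \cite{vVS} and for Gauss--Rice neurons with Poisson-like input
\cite{STW}. Rosenbaum and Doiron \cite{RD} derived restrictions that balance
places on the spatial widths of inputs and connections. The colored-noise problem
for leaky neurons has been treated numerically \cite{Lerchner06} and by
approximation \cite{vMvA}. Closest to our subject, Wieland \etal \cite{Wieland}
showed that in an unstructured network of perfect integrators the long-time Fano
factor jumps from zero to infinity at a critical coupling. Moreno-Bote \cite{MB}
argued that Poisson-like firing at high rates needs fine tuning unless synapses
are noisy. We know of no earlier proof that relates the Fano factor to the tuning
width in the self-consistent theory.

Here we answer both questions for the equations of \cite{LSHA}, with no
white-noise or renewal approximation. Theorem~\ref{th:lower} shows that a
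network-averaged Fano factor of at least 1, in a fixed counting window, requires
a width of order at least $J_s^{-2}$, whatever the contrast. The reason is that
balance confines the activity to a fraction of order $w$ of the columns, and only
these can return fluctuations to the network. Theorem~\ref{th:attain} constructs
high-contrast solutions that attain the bound up to a constant.
Theorem~\ref{th:form} finds the limiting tuning of the Fano factor in all
high-contrast solutions with bounded coupling and Poisson-like variability. For
narrow tuning it rises away from the preferred orientation and can cross 1.

\section{Model and Methods}

We measure time in membrane time constants and put the reset at 0 and the
threshold at 1. There is an even number $n$ of columns, with preferred
orientations $\theta=j\pi/n$ modulo $\pi$, and the stimulus has orientation 0.
A subpopulation is labelled $i=(a,\theta)$, where $a=1$ is excitatory and $a=2$
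inhibitory. We write $[x]$ for the average of $x_i$ over all $i$, and $[x]_a$ for
the average within population $a$.

\subsection*{Mean field theory}

It is convenient to pass both the input noise and the spike train through the
membrane filter. The potential of a cell is then
\begin{equation}
u(t)=m+\xi(t)-h(t),\qquad h(t)=\sum_{t_j\le t}\rme^{-(t-t_j)} .
\end{equation}
Here $m$ is the static drive, $\xi$ is a centered stationary Gaussian process with
continuous paths, and the $t_j$ are the spike times. A \emph{response} to
$(m,\xi)$ is a locally finite spike train, jointly stationary with $\xi$, such
that $h$ is finite, $u\le1$ at all times, and $u(t_j-)=1$ at each spike. This
allows $u$ to touch the threshold without firing, but Lemma~\ref{lem:resp} shows
that this almost surely does not happen in the solutions we consider. A subscript
$m$ denotes an average over trials at fixed drive. The firing rate is
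$r(m)=\E_m h(0)$.

In subpopulation $i$ the drive is $m=\mu_i+Z_i$, where $Z_i$ is a centered
Gaussian variable of variance $\Delta_i$. It is independent of the noise $\xi_i$,
whose covariance is $D_i(t)$. The output statistics are
\begin{equation}
r_i=\E\,r(m),\qquad q_i=\E\,r(m)^2,\qquad k_i(t)=\E\,\Cov_m(h(0),h(t)).
\end{equation}
With $g=J_s^2$, the self-consistency conditions of \cite{LSHA}, normalized as in
its formula for the covariance of the input noise, are
\begin{eqnarray}
\Delta=gWq,\qquad D(t)=gWk(t), \label{eq:self}\\
W_{a\theta,a'\theta'}=\frac{G_{aa'}}{n}\,(1+\gamma\cos2(\theta-\theta')).
\end{eqnarray}
Here $0<\gamma<1$ and $G_{aa'}=(1-K_{a'}/N_{a'})J_{aa'}^2>0$, where $J_{aa'}$ are
the generic weights and $K_{a'}/N_{a'}$ is the mean connection probability.

The spike count in $(0,T]$ is $N(T)=h(T)-h(0)+\int_0^Th\,\d t$. If $h$ has
covariance $k$ and spectral measure $S$, its variance is
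\begin{equation}
Q_T(k)=\int 4\sin^2(\omega T/2)\,(1+\omega^{-2})\,S(\d\omega).
\end{equation}
The Fano factors of a cell, a subpopulation and the network are
\begin{equation}
\fl F(m,T)=\frac{\Var_mN(T)}{Tr(m)},\qquad F_i(T)=\frac{Q_T(k_i)}{Tr_i},\qquad
\bar F(T)=\frac{Q_T([k])}{T[r]} .
\end{equation}
The last two are ratios of the cell-averaged variance to the cell-averaged mean.
The window $T$ ranges over a fixed interval $\cT=[T_1,T_2]$ with $0<T_1<T_2$,
which may be arbitrarily short. The average of the integrand of $Q_T$ over
$T\in\cT$ is continuous and positive in $\omega$ and tends to 2 at infinity. Hence
\begin{equation}\label{eq:Q}
\max_{T\in\cT}Q_T(k)\asymp k(0).
\end{equation}
Unless we say otherwise, the positive constants $c$ and $C$, and those implied by
$\asymp$, depend only on $\gamma$, $G$, $\cT$ and the numbers $p_a$ below. Note
that $(Wx)_i\asymp[x]$ for every nonnegative vector $x$.

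\subsection*{The balance condition}

The external input is proportional to $1+\epsilon\cos2\theta$. We put
$\rho=\epsilon/\gamma$ and assume $0<\rho<1$. Cancellation of the leading currents
fixes two moments of the rates, and the residual mean current has the same two
Fourier modes:
\begin{equation}\label{eq:bal}
\fl [r]_a=\kappa p_a,\qquad [r\cos2\theta]_a=\rho\kappa p_a,\qquad
\mu_{a\theta}=\alpha_a+\beta_a\cos2\theta .
\end{equation}
Here $\kappa>0$ is the contrast. The rates per unit contrast $p_a>0$ do not depend
on $J_s$, because $J_s$ also scales the external weights. A \emph{solution} is a
family of responses, symmetric under $\theta\to-\theta$ as in \cite{LSHA}, that
satisfies (\ref{eq:self}) and (\ref{eq:bal}) for some $\alpha_a,\beta_a$.

By (\ref{eq:bal}), the circular variance of the tuning curve is $1-\rho$. We define
the tuning width and the typical rate of an active column by
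\begin{equation}
w=\sqrt{1-\rho}+1/n,\qquad \nu=\kappa/w .
\end{equation}
For $\rho\ge1/2$, the half-width $\theta_c$ of the threshold-cosine profile in
\cite{LSHA} satisfies $\theta_c\asymp\sqrt{1-\rho}$. We do not assume that profile.

Call a column \emph{central} if $|\sin\theta|\le w$. The central columns form a
fraction $\asymp w$ of all columns. Since
$[r\sin^2\theta]_a=(1-\rho)\kappa p_a/2$, they carry at least half the rate of
each population. The Cauchy--Schwarz inequality with weight
$1+w^{-2}\sin^2\theta$ also gives
\begin{equation}\label{eq:half}
[r^{1/2}]\le C(\kappa w)^{1/2}=Cw\nu^{1/2}.
\end{equation}
The next lemma reads off the height and width of a single bump.

\begin{lemma}\label{lem:shape}
Let $A>0$, $\ell\in(0,\infty]$, $\theta^*\in\{0,\pi/2\}$ and
$x=\ell^{-2}\sin^2(\theta-\theta^*)$. Suppose that the rates of population $a$ obey
the two moment conditions in (\ref{eq:bal}), that $r\ge cA$ where $x\le1/4$, and
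that $r\le CA(1+x)^{-2}$ everywhere. Then
\[
A\asymp\nu,\qquad \min(\ell,1)+1/n\asymp w,\qquad [(1+x)^{-1}]_a\le Cw .
\]
Moreover $\ell^2\ge c(1-\rho)$, and $\ell\ge c$ if $\theta^*=\pi/2$.
\end{lemma}

\begin{proof}
Put $\lambda=\min(\ell,1)+1/n$. The fraction of columns with $x\le1/4$ is at least
$c\lambda$, and $[(1+x)^{-1}]_a\le C\lambda$. Thus $\kappa\ge cA\lambda$. The central
columns give $\kappa\le CAw$, so $\lambda\le Cw$. The rate-weighted mean of
$\sin^2(\theta-\theta^*)$ is at most $C\ell^2$. It equals $(1-\rho)/2$ if
$\theta^*=0$ and $(1+\rho)/2$ otherwise. This gives the last assertions and
$w\le C\lambda$, and then $A\asymp\kappa/w$.
\end{proof}

\subsection*{Bounds for a single neuron}

We use two standard Gaussian facts \cite{BLM}. If $H$ is a supremum of affine
functions of a Gaussian process, each of variance at most $s^2$, then
$\Var H\le s^2$ and $\|H-\E H\|_p\le C_ps$. If $\|\xi(0)\|_2\le s$ and
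$\|\xi(t)-\xi(0)\|_2\le L|t|^{1/4}$ for all $t$, then this and Dudley's entropy
bound give
\begin{equation}\label{eq:dud}
\Big\|\sup_{[0,t]}|\xi|\Big\|_p\le C_p(s+Lt^{1/4}).
\end{equation}
Define
\[
H(t)=\sup_{t'\ge0}\rme^{-t'}(m+\xi(t-t'))_+,\qquad
B=\sup_{t\ge0}\rme^{-t/3}|\xi(-t)| .
\]
The first expression is a leaky form of Skorokhod's reflection formula. We have
$\|B\|_p\le C_p\E B$, and $\E B\le C(s+L)$ under the hypotheses of (\ref{eq:dud}).

\begin{lemma}\label{lem:env}
Every response satisfies $H-1\le h\le H$. Also $|H(0)-m_+|\le B$, and
$H(0)\le B^3/m^2$ if $m<0$. If $\Var\,\xi(0)\le s^2$, then
\begin{eqnarray}
\Var_mh\le(1+s)^2,\qquad \Var_mh\le Cr(m)^{1/2}(1+s)^{3/2},\label{eq:var}\\
\E_m(h(t)-h(0))^2\le C(r(m)|t|)^{1/2}(1+s)^{3/2}.\label{eq:mod}
\end{eqnarray}
\end{lemma}

\begin{proof}
Since $u\le1$, we have
$h(t)\ge\rme^{-t'}h(t-t')\ge\rme^{-t'}(m-1+\xi(t-t'))_+$, so $h\ge H-1$. Just after
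a spike $h=m+\xi$, and $h$ then decays exponentially, so $h\le H$. The bounds on
$H(0)$ follow from its definition and from $(y-|m|)_+\le|y|^3/m^2$. Gaussian
concentration gives the first variance bound and $\|h-\E_mh\|_3\le C(1+s)$. Now use
$\E X^2\le(\E|X|)^{1/2}(\E|X|^3)^{1/2}$. For $X=h-\E_mh$ we have $\E|X|\le2r(m)$.
For $X=h(t)-h(0)=N(t)-\int_0^th$ we have $\E|X|\le2r(m)t$.
\end{proof}

For the network, put
\[
s^2=\max_iD_i(0),\quad \sigma^2=\max_i\Delta_i,\quad b=\max_i\E B_i,\quad
\Gamma=\sigma+b+1 .
\]
Lemma~\ref{lem:env} gives $|r(m)-m_+|\le b+1$. We average over $Z_i$, apply the tail
bound to $Z_i+\xi_i$, and apply the same moment inequality to $r(m)-r_i$. This gives
\begin{equation}\label{eq:pop}
\fl |r_i-(\mu_i)_+|\le\Gamma,\qquad r_i\le C\Gamma^3/\mu_i^2\ \ (\mu_i<0),\qquad
q_i\le r_i^2+Cr_i^{1/2}\Gamma^{3/2}.
\end{equation}
These bounds do not use self-consistency.

\section{Fixed-point procedure}

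In place of the numerical iteration of \cite{LSHA} we use a fixed-point theorem.
We let the coupling adjust itself so as to produce a chosen Fano factor. We first
need some facts about responses, which we do not assume to be unique.

\begin{lemma}\label{lem:resp}
Let $m$ be constant, or Gaussian and independent of $\xi$, and let $\xi$ satisfy the
hypotheses of (\ref{eq:dud}).

(a) Responses exist. Suppose that the mean and variance of $m$ and the covariance
of $\xi$ converge along a sequence with common $s$ and $L$. Then any corresponding
responses have a subsequence that converges in law to a response, and $\E h(0)$ and
$\E h(0)h(t)$ converge along it.

(b) For a given law of $\xi$, the rate $r(m)$ is nondecreasing in $m$. It is the
same for all responses, except at countably many values of $m$.

(c) If $m$ has positive variance, then almost surely $u<1$ at all times, so every
arrival at threshold produces a spike.
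\end{lemma}

\begin{proof}
(a) Consecutive spikes $t<t'$ satisfy
$1=m+\xi(t')-(m+\xi(t))\rme^{-(t'-t)}$. On a bounded time interval, their spacing is
therefore bounded below in terms of the size and modulus of continuity of $m+\xi$.
Together with $h\le H$, this gives tightness and uniform moment bounds. The
conditions $u\le1$ and $u(t_j-)=1$, and the law of decay and jumps of $h$, pass to
the limit. A stationary limit has $\rme^{-t}h(-t)\to0$, so $h$ is the filtered spike
train. It almost surely has no spike at a fixed time, so the moments converge. For
existence, start the neuron with $h=H$ at an independent time uniform in
$[-2j,-j]$. Then $h\le H$ persists, and any limit as $j\to\infty$ is stationary.

(b) Put $X_m(t)=\rme^t(m-1+\xi(t))$ and $y(t)=\rme^th(t)$. The step function $y$ stays
at or above $X_m$, and it jumps by $\rme^{t_j}$ at times when $X_m(t_j)=y(t_j-)$.
Compare two trains with the same path $\xi$ and with drives $m$ and $m'=m+\delta$,
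$\delta>0$. Number their spikes after a time $t_0$, and let $y_j,y_j'$ be the levels
after the $j$th spikes. If $y_0'\le y_l+\delta\rme^{t_0}$ for some $l\ge0$, then
\begin{equation}\label{eq:comp}
t_j'\le t_{l+j},\qquad y_j'\le y_{l+j}+\delta\rme^{t_0}\qquad(j\ge1),
\end{equation}
as long as $t_{l+j}$ exists. Indeed, by induction,
$X_{m'}(t_{l+j})=y_{l+j-1}+\delta\rme^{t_{l+j}}>y_{j-1}'$. So the $j$th primed spike
has occurred by time $t_{l+j}$, and its jump is at most $\rme^{t_{l+j}}$. Taking
$t_0=0$ and $l=\lceil h'(0)\rceil$ gives $N'(t)\ge N(t)-l$. Hence every rate at $m'$ is
at least every rate at $m$, which proves (b).

(c) Suppose that a train touches threshold twice without firing. Enclose the two
times in spike-free closed intervals $I_1,I_2$ with rational endpoints and
$\max I_1<\min I_2$. Let $j$ be the number of spikes between them. On each interval
$y$ equals the maximum of $X_m$ there. For a fixed path $\xi$, the same data
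$(I_1,I_2,j)$ cannot occur for both $m$ and $m+\delta$. If they did,
(\ref{eq:comp}) with $t_0=\max I_1$ and $l=0$ would give
$y_j'\le y_j+\delta\rme^{t_0}$, whereas the maxima on $I_2$ give
$y_j'\ge y_j+\delta\rme^{\min I_2}$. So two touches are possible for only countably
many $m$, and they have probability zero. By stationarity and recurrence, one touch
almost surely implies two.
\end{proof}

A \emph{forced solution} is defined like a solution, except that
$D_i(t)=g(Wk(t))_i+\zeta$ with a constant $\zeta\ge0$. The extra term is an auxiliary
noise, which we shall later show to vanish. Let $F^*$ denote either
$\max_{\cT}\bar F$ or $\max_{\cT}F_{1,0}$.

\begin{proposition}\label{prop:fix}
Fix $n$, $\rho$, $f>0$ and $g_{\max}>0$. For all large $\kappa$ there is a forced
solution with $0<g\le g_{\max}$ and $\kappa^{1/2}\le s^2\le\kappa^{3/2}$, in which
$\zeta=0$ unless $g=g_{\max}$. It satisfies one of the following: $F^*=f$;
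$s^2=\kappa^{1/2}$ and $F^*>f$; or $s^2=\kappa^{3/2}$ and $F^*<f$.
\end{proposition}

\begin{proof}
Constants here may depend on the fixed parameters. Consider the triples $(q,k,y)$,
symmetric under $\theta\to-\theta$, in which each $k_i$ is a covariance function and
\begin{eqnarray*}
0\le q_i\le M\kappa^2,\qquad [q]\ge\kappa^2(p_1+p_2)^2/4,\qquad
\kappa^{1/2}\le y\le\kappa^{3/2},\\
k_i(0)\le4\kappa^{3/2},\qquad k_i(0)-k_i(t)\le\kappa^{7/4}|t|^{1/2}.
\end{eqnarray*}
They form a convex set, which is compact under locally uniform convergence of $k$.
Given a triple, let $K=\max_i(Wk(0))_i$ and set
\[
g=y/\max(K,y/g_{\max}),\quad \zeta=y-gK,\quad \Delta=gWq,\quad D=gWk+\zeta .
\]
Then $s^2=y$ and $\Delta_i>0$.

By Lemmas~\ref{lem:env} and \ref{lem:resp}, the mean rate is a well-defined function
$r_i(\mu)$ of the mean drive. It increases strictly from 0 to $\infty$, being a
Gaussian average of a monotone function. Lemma~\ref{lem:resp}(a) gives convergence
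of $r(m)$ at all but countably many $m$ when the triple converges. So $r_i(\mu)$ and
$q_i(\mu)$ are jointly continuous in $\mu$ and the triple. The balance equations for
population $a$ are the critical point equations of
\[
\left[\int_0^{\alpha+\beta\cos2\theta}r_{a\theta}(\mu)\,\d\mu\right]_a
-\kappa p_a(\alpha+\rho\beta).
\]
This function of $(\alpha,\beta)$ is strictly convex. Along a ray with
$\alpha+|\beta|>0$ its first term grows superlinearly. Along any other ray the first
term is sublinear and $\alpha+\rho\beta<0$. It therefore has a unique minimum, which
depends continuously on the triple.

With these $\alpha_a,\beta_a$, let $(q',k')$ range over the output statistics of all
symmetric families of responses. Compute $F^*$ from $k$ and the balanced rates, and
let $y'$ be the point of $[\kappa^{1/2},\kappa^{3/2}]$ nearest to $y+f-F^*$. The values
$q'$ and $y'$ are unique. The set of $k'$ is convex, since responses can be mixed.
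The graph is closed by Lemma~\ref{lem:resp}(a).

The output belongs to our set. Indeed, $r_i\le C\kappa$, so (\ref{eq:var}) and
(\ref{eq:mod}) give $k_i'(0)\le4\kappa^{3/2}$ and
$k_i'(0)-k_i'(t)\le C\kappa^{13/8}|t|^{1/2}$. By (\ref{eq:dud}),
$b\le C\kappa^{7/8}$. Then (\ref{eq:pop}) gives $q_i'\le C(1+M^{3/4})\kappa^2$, which
is at most $M\kappa^2$ for a large fixed $M$. Finally $[q']\ge[r]^2$.

A map of a compact convex subset of a locally convex space into itself, with
nonempty convex values and closed graph, has a fixed point \cite{Fan,Glicksberg}.
At that point, $y'=y$ gives the three alternatives.
\end{proof}

\section{Results}

\subsection{Tuning width and irregularity}

\begin{theorem}\label{th:lower}
There is $c>0$ such that every solution with $J_s^2w\le c$ satisfies
\begin{equation}
\bar F(T)\le\frac{1}{1+c\kappa/w}<1\qquad(T\in\cT).
\end{equation}
The constant is independent of the contrast, of $\epsilon$ and of the number of
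columns. In particular, $\bar F(T)\ge1$ requires $w>c/J_s^2$.
\end{theorem}

\begin{proof}
Put $\eta=gw$ and assume $\eta\le1$. By (\ref{eq:self}), (\ref{eq:half}),
(\ref{eq:var}) and (\ref{eq:mod}), the hypotheses of (\ref{eq:dud}) hold for every
$\xi_i$, with
\begin{equation}\label{eq:L}
L^2=C\eta\,\nu^{1/2}(1+s)^{3/2},\qquad s\le L,\qquad b\le CL .
\end{equation}

\emph{Step 1: the noise is bounded.} We claim that for small $\eta$
\begin{equation}\label{eq:claim}
[k(0)]\le Cw(1+s)^2 .
\end{equation}
Let $M$ be a large constant. If $\nu\le M(1+s)$, the claim follows from
(\ref{eq:half}) and (\ref{eq:var}). Suppose that $\nu>M(1+s)$. Then
$b+1\le CM^{-3/4}\nu$.

In either population write $\mu=\mu_*-2|\beta|\sin^2(\theta-\theta^*)$, where
$\theta^*\in\{0,\pi/2\}$. If $\mu_*\ge2\Gamma$, take $A=\mu_*$ and define $\ell$ by
$\mu=A(1-x)$. The first two bounds in (\ref{eq:pop}) verify the hypotheses of
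Lemma~\ref{lem:shape}, so $\mu_*\asymp\nu$. In all cases, then,
$\max_ir_i\le C(\nu+\Gamma)$. The third bound in (\ref{eq:pop}) now gives
\[
\sigma^2\le Cg[q]\le C\eta\left(\nu(\nu+\Gamma)+\nu^{1/2}\Gamma^{3/2}\right)
\le C\eta(\nu+\Gamma)^2 .
\]
By taking $M$ large and $\eta$ small, we make $\Gamma/\nu$ as small as we wish. Each
population has a central column with rate at least $c\nu$. Hence $\mu_*\ge2\Gamma$ in
both populations, and Lemma~\ref{lem:shape} applies to both.

In a column with $x\ge2$ we have $\mu\le-c\nu(1+x)$. The event $m>\mu/2$ has
probability at most $4\sigma^2/\mu^2\le C(1+x)^{-2}$. Outside this event,
Lemma~\ref{lem:env}, (\ref{eq:L}) and $1+s\le\nu$ give
\[
r(m)\le Cb^3/\mu^2\le C(1+s)(1+x)^{-2}.
\]
The two bounds in (\ref{eq:var}) now yield $k_i(0)\le C(1+s)^2/(1+x)$. This also holds
for $x<2$. Averaging with Lemma~\ref{lem:shape} proves (\ref{eq:claim}).

It follows that $s^2\le C\eta(1+s)^2$. There is therefore a constant $\eta_0>0$ with
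\begin{equation}\label{eq:s1}
gw\le\eta_0\quad\Longrightarrow\quad s\le1 .
\end{equation}
By (\ref{eq:Q}) and (\ref{eq:claim}), we then have $\bar F\le C_0/\nu$ for a constant
$C_0$. This proves the theorem when $\nu\ge2C_0$.

\emph{Step 2: bounded rates.} Let $\nu\le2C_0$, so that $L^2\le C\eta\nu^{1/2}$ is
small. Put $X=Tr(m)$ and $\varphi(X)=X^2/(1+X)$. We show that for every $m$
\begin{equation}\label{eq:cell}
\Var_mN(T)\le X-\varphi(X)/2+Cr(m)^{1/2}L^6 .
\end{equation}
Let $\delta_0=\rme^{-T_2}/2$, and first take $m\le1+\delta_0$. Between a spike in
$[0,T]$ and the next spike in that window,
\[
u\le m_+(1-\rme^{-T})+2\sup_{[0,T]}|\xi|\le1-\delta_0+2\sup_{[0,T]}|\xi| .
\]
Thus $N=N(T)\ge2$ requires $\sup_{[0,T]}|\xi|\ge\delta_0/2$. By (\ref{eq:dud}) this has
probability at most $CL^{24}$. Lemma~\ref{lem:env} gives $\|N\|_6\le C$, so
\[
\E_mN(N-1)\le(\E_mN)^{1/2}(\E_mN^6)^{1/4}\,{\rm P}_m(N\ge2)^{1/4}\le Cr(m)^{1/2}L^6 .
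\]
Since $\Var_mN=X-X^2+\E_mN(N-1)$, (\ref{eq:cell}) follows.

Next, $\Var_mN\le C$ and $r(m)\ge m-C$. So there is a constant $m_1$ such that
$\Var_mN\le X/2$ for $m\ge m_1$, which implies (\ref{eq:cell}).

Finally let $1+\delta_0\le m\le m_1$. Without noise the neuron fires periodically, and
$N$ takes at most two adjacent values. Its variance is $\{X\}(1-\{X\})$, where
$\{X\}$ is the fractional part. As $X>0$, this is strictly less than
$X-\varphi(X)/2$. By Lemma~\ref{lem:resp}(a) and compactness in $(m,T)$, the
inequality persists for all responses when $L$ is small. This proves (\ref{eq:cell}).

Now average (\ref{eq:cell}) over the network. The function $\varphi$ is convex and
increasing. Jensen's inequality on the central columns gives
$[\E\varphi(X)]\ge cw\varphi(c\nu)\ge cw\nu^2$. By (\ref{eq:half}), the error term
averages to at most $C\eta^3w\nu^2$. Since $T[r]\asymp w\nu$, we obtain
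$\bar F\le1-c\nu\le1/(1+c\nu)$ for small $\eta$.
\end{proof}

At fixed synaptic strength and contrast, the Fano factor is thus $O(w)$ as the
tuning sharpens. The next theorem shows that the threshold $w\asymp J_s^{-2}$ cannot
be improved.

\begin{theorem}\label{th:attain}
There is $C>0$ with the following property. For every $n$, $\rho$ and $f>0$, and all
sufficiently large $\kappa$, there are a coupling with $J_s^2w\le C$ and a solution with
$\max_{T\in\cT}\bar F(T)=f$. The same holds with $F_{1,0}$ in place of $\bar F$.
\end{theorem}

We prove this after analysing the noise at high contrast.

\subsection{The input noise at high contrast}

Let $\psi_p(z)=\E(z+x)_+^p$ for a standard normal $x$, with $\psi_0$ the normal
distribution function. The \emph{static equations} consist of (\ref{eq:bal}) with
$\kappa=1$, together with
\begin{equation}\label{eq:static}
\fl z_i=\mu_i/\sqrt{\Delta_i},\qquad r_i=\sqrt{\Delta_i}\,\psi_1(z_i),\qquad
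q_i=\Delta_i\psi_2(z_i),\qquad \Delta=gWq .
\end{equation}
The fraction of active cells is $\Phi_i=\psi_0(z_i)$. Let $\Lambda$ be the Perron
eigenvalue of $gW{\rm diag}(\Phi)$. We call a static solution \emph{critical} if
$\Lambda=1$. This is the criterion for the onset of chaos in threshold-linear rate
networks \cite{KS,HH}, and the analogue of the critical point in \cite{Wieland}.

\begin{proposition}\label{prop:high}
Fix $n$ and $\rho$. Consider a sequence of forced solutions with $g$ in a compact
subset of $(0,\infty)$, $s\to\infty$ and $s/\kappa\to0$. Every subsequence has a further
subsequence along which $(g,\mu/\kappa,\Delta/\kappa^2,r/\kappa)$ converges to a static
solution. Along it:

(a) $\Lambda\le1$.

(b) If $\zeta=0$ throughout, then $\Lambda=1$, and in every subpopulation
\begin{equation}\label{eq:pass}
\E\sup_t\left|\Cov_m(h(0),h(t))-1_{\{m>0\}}D_i(t)\right|=o(s^2).
\end{equation}
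\end{proposition}

\begin{proof}
Constants in this proof may depend on the sequence. Put $t_*=s/\kappa$. By
(\ref{eq:mod}), we can use (\ref{eq:dud}) with $L=Cs\,t_*^{-1/4}$. Hence
$b\le C\kappa^{1/4}s^{3/4}=o(\kappa)$. Dyadic decomposition also shows that
\[
Y=\sup_{t\ge0}\frac{|\xi_i(-t)|}{s(1+t/t_*)^{1/2}}
\]
has bounded moments of every order.

\emph{The static limit.} From (\ref{eq:pop}) we get
$\sigma^2\le C(\kappa^2+\kappa^{1/2}\Gamma^{3/2})$, and $[q]\ge[r]^2$. So
$\Delta_i\asymp\kappa^2$. The same bounds give $\mu_i\le C\kappa$ and
$r_i\mu_i\ge-C\kappa^2$. Therefore $\alpha_a+\rho\beta_a=[r\mu]_a/[r]_a\ge-C\kappa$. This
number is a strict convex combination of $\alpha_a\pm\beta_a\le C\kappa$, so
$\alpha_a,\beta_a=O(\kappa)$. Since $|r(m)-m_+|=o(\kappa)$ uniformly in $m$, every limit
point solves the static equations.

\emph{Linear response.} Write $\xi$ as a series in independent standard normal
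variables. Then $H(0)$ is a convex Lipschitz function of them, with gradient of norm
at most $s_i=D_i(0)^{1/2}$. When $H(0)>0$, let $U$ be the smallest maximizing lag in
its definition. Almost surely, the gradient is that of the maximizing affine function.
Gaussian integration by parts shows that the first Wiener chaos component of $H$ is
$\xi$ passed through the filter
\[
\chi(\omega)=\E_m\left(\rme^{-(1+\rmi\omega)U}1_{\{H(0)>0\}}\right),\qquad|\chi|\le1 .
\]
Different chaoses are orthogonal at all lags \cite{Janson}, so the spectral measures
obey $S_H\ge|\chi|^2S_\xi$.

Fix a small $\delta>0$, and call a cell \emph{driven} if
$\delta\kappa\le m\le\kappa/\delta$. For such a cell, with $x=t/t_*$,
\[
\rme^{-t}(m+\xi(-t))-m\le\rme^{-t}s\left(Y(1+x)^{1/2}-\delta x\right)\le Cs(1+Y^2).
\]
Hence $r(m)\le m+Cs$. The event $\xi(0)\ge-m/2$ has probability tending to 1. On it,
$m+\xi(-U)\ge\rme^U(m+\xi(0))$ gives $\xi(-U)-\xi(0)\ge Um/2$, and so
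$U\le Ct_*(1+Y^2)$. It follows that $|\chi(\omega)-1|\le o(1)+C|\omega|t_*$. We can
therefore fix $\Omega>0$ such that, for large $\kappa$, all driven cells have
$|\chi|\ge1-\delta$ on the band $I=[-\Omega/t_*,\Omega/t_*]$.

\emph{Proof of (a).} Suppose that $\Lambda>1$, and put $v_i=S_{\xi_i}(I)$. Projection on
a frequency band is a contraction in $L^2$, and $|h-H|\le1$. A driven cell thus has
$S_h(I)^{1/2}\ge(1-\delta)v_i^{1/2}-1$, whence $S_h(I)\ge(1-\delta)^3v_i-C$. Let
$\Phi_i^\delta$ be the fraction of driven cells. As $\zeta\ge0$, we have componentwise
\[
v\ge gW\,\E S_h(I)\ge(1-\delta)^3gW{\rm diag}(\Phi^\delta)\,v-C .
\]
For small $\delta$ the matrix on the right converges to a positive matrix with Perron
eigenvalue above 1. Pairing with its left Perron vector shows that $v$ is bounded. So
is $\E S_h(I)$. In a subpopulation with $s_i=s$, we can thus choose a driven cell with
$S_h(I)=O(1)$.

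We show that a spike train with so little low-frequency power cannot follow its input.
The device is the band-limited positive test function that Ghosh and Lebowitz
\cite{GL} used for stealthy point processes. Choose a Schwartz function $P\ge0$ of
integral 1, positive on $[-1,1]$, with Fourier transform supported in
$[-\Omega,\Omega]$. Put $P_*(t)=P(t/t_*)/t_*$. Writing $O_2$ for a bound in $L^2$, we have
\[
h*P_*=r(m)+O_2(1),\qquad (h*P_*)'=O_2(1/t_*).
\]
The sum of these two quantities is the spike train convolved with $P_*$. The spike
train is a positive measure, so the count in any interval of length $t_*$ is at most
$Ct_*r(m)+O_2(1)\le Cs+O_2(1)$. For $t>0$ it follows that
\[
h(0)-h(-t)\le(1+t/t_*)(Cs+O_2(1)),\qquad h(0)-h(t)\le t\,h(0).
\]
Integrating against $P_*$ gives $h(0)\le r(m)+Cs+Ct_*h(0)+O_2(1)$. Here
$t_*h(0)\le t_*(m+B)\le Cs+t_*B$, and $\|t_*B\|_2=o(s)$. Since $r(m)\le m+Cs$, there is
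a constant $C_1$ such that ${\rm P}_m(h(0)>m+C_1s)\to0$. But $h(0)\ge m+\xi(0)-1$, and
$\xi(0)$ is Gaussian with variance $s^2\to\infty$. This contradiction proves (a).

\emph{Proof of (b).} Every cell has $\Var_mh\le(1+s_i)^2$. If $m\le-\delta\kappa$, then
$r(m)\le Cb^3/\kappa^2=o(s)$, so $\Var_mh=o(s^2)$ by (\ref{eq:var}). Pass to a
subsequence along which $s_i^2/s^2\to v_i>0$ and $k_i(0)/s^2\to\tilde k_i$. Letting
$\delta\to0$, we find
\[
v=gW\tilde k,\qquad \tilde k_i\le\Phi_iv_i .
\]
Pairing with the left Perron vector of $gW{\rm diag}(\Phi)$ gives $\Lambda\ge1$. So
$\Lambda=1$ by (a), and the same pairing forces $\tilde k_i=\Phi_iv_i$ for every $i$.
Consequently $\Var_mH/s_i^2\to1$ in probability on $\{m>0\}$.

Let $H_j$ be the chaos components of $H(0)$. Then $\Var_mH=\sum_{j\ge1}\|H_j\|_2^2$,
while $\sum_{j\ge1}j\|H_j\|_2^2$ is the mean squared norm of the gradient \cite{Janson},
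which is at most $s_i^2$. In probability on $\{m>0\}$, therefore,
\[
\sum_{j\ge2}\|H_j\|_2^2=o(s^2),\qquad \int(1-|\chi|^2)\,\d S_\xi=o(s^2).
\]
So the covariances of $H$ and $\xi$ differ by $o(s^2)$, uniformly in the lag. The same
holds for $h$. On $\{m<0\}$ the variance is $o(s^2)$ in probability, and bounded
convergence gives (\ref{eq:pass}).
\end{proof}

We now locate the critical solutions, with constants independent of $n$ and $\rho$.

\begin{lemma}\label{lem:static}
There is a constant $C_*$ such that every static solution with $\Lambda\le1$ has
$gw\le C_*$. Suppose also that $gw\ge\eta_0$, that $w$ is small enough and that
$nw\ge2$. Then in each population
\begin{equation}\label{eq:z}
z(\theta)=\left(z_0-z_1w^{-2}\sin^2\theta\right)(1+O(\theta^2)),\qquad
|z_0|\le C,\quad z_1\asymp1 .
\end{equation}
\end{lemma}

\begin{proof}
All $\Delta_i$ are comparable to $\sigma^2$, so (\ref{eq:static}) gives
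$g[\psi_2(z)]\asymp1$. The row sums of $gW{\rm diag}(\Phi)$ give
$g[\psi_0(z)]\asymp\Lambda\le1$. Since $\psi_2/\psi_0\to0$ at $-\infty$, some population
has maximal mean drive $\mu_*\ge-C\sigma$.

In any such population put $A=\sigma+(\mu_*)_+$, and define $\ell$ by $\mu=\mu_*-Ax$.
Where $x\le1/4$ we have $\Phi\ge c$ and $r\ge cA$. Also $r\le A$ everywhere, and
$r\le C\sigma^3/\mu^2\le CA(1+x)^{-2}$ where $x\ge2$. Lemma~\ref{lem:shape} gives
$A\asymp1/w$ and $[\Phi]\ge cw$. Hence $gw\le C_*$ and $\sigma\le C/w$.

Each population has a column with $r\ge c/w\ge c\sigma$. So $\mu_*\ge-C\sigma$ in both
populations, and the preceding paragraph applies to both. The central columns give
$[q]\ge[r^2]\ge c/w$. If $gw\ge\eta_0$, then $\sigma^2\ge cg[q]\ge c/w^2$. Thus
$A\asymp\sigma$ and $|\mu_*|\le C\sigma$. For small $w$ and $nw\ge2$,
Lemma~\ref{lem:shape} gives $\theta^*=0$ and $\ell\asymp w$. Finally, by symmetry
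$\Delta_{a\theta}$ is proportional to $1+\gamma'\cos2\theta$ with $|\gamma'|\le\gamma$. So
$\Delta_{a\theta}/\Delta_{a0}=1+O(\theta^2)$, which proves (\ref{eq:z}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:attain}]
Apply Proposition~\ref{prop:fix} with $g_{\max}=2C_*/w$, and let $\kappa\to\infty$ along
any sequence. Either $g=g_{\max}$, or $\zeta=0$ and $s^2\le Cg(1+s)^2$. In both cases $g$
is bounded below, so Proposition~\ref{prop:high} applies. Part (a) and
Lemma~\ref{lem:static} show that every limit point of $g$ is at most $C_*/w$. For large
$\kappa$ we therefore have $g<g_{\max}$ and $\zeta=0$, and the forced solution is a
solution.

Part (b) gives $k_i(0)\asymp s^2$ and $r_i\asymp\kappa$ for every $i$, with constants
that may depend on the sequence. By (\ref{eq:Q}), $F^*\asymp s^2/\kappa$. This rules out
the second and third alternatives in Proposition~\ref{prop:fix} for large $\kappa$.
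Hence $F^*=f$.
\end{proof}

In both families just constructed $s^2\asymp\kappa$, so $\max_{\cT}\bar F$ stays between
two positive constants.

\subsection{Tuning of the Fano factor}

Let $V_i(T)=Q_T(D_i)$. This is the variance of the noise current, before filtering,
integrated over the counting window.

\begin{theorem}\label{th:form}
Fix $n$ and $\rho$. Consider any sequence of solutions with $\kappa\to\infty$, with $J_s$
bounded, and with $\max_{\cT}\bar F$ between two positive constants. Then every static
limit point is critical and satisfies $\eta_0\le J_s^2w\le C_*$. For windows $T\in\cT$
along which $\bar F(T)$ is bounded away from zero,
\begin{equation}\label{eq:F}
F(m,T)=\frac{V_i(T)}{Tr(m)}\,(1+o(1)),\qquad
F_i(T)=\frac{\Phi_iV_i(T)}{Tr_i}\,(1+o(1)).
\end{equation}
The first formula holds in probability among cells with $m>0$, and
$\Phi_i={\rm P}(m>0)$ in the second. Within a population, $V_{a\theta}(T)$ is
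proportional to $1+\gamma'\cos2\theta$ with $|\gamma'|\le\gamma$.
\end{theorem}

\begin{proof}
By (\ref{eq:Q}), $[k(0)]\asymp\kappa$. Since $[k(0)]\le(1+s)^2$, we have $s\to\infty$, and
(\ref{eq:s1}) gives $gw>\eta_0$ eventually. Thus $s^2\asymp\kappa$, and
Proposition~\ref{prop:high}(b) and Lemma~\ref{lem:static} apply. The identity
\[
Q_T(k)=2k(0)-2k(T)+\int_0^T\!\!\int_0^Tk(t-t')\,\d t\,\d t'
\]
turns (\ref{eq:pass}) into $\E|\Var_mN(T)-1_{\{m>0\}}V_i(T)|=o(\kappa)$. By
(\ref{eq:self}), $V=gWQ_T(k)$. This gives the form of $V_{a\theta}$, and also
$V_i\asymp\kappa\bar F(T)\asymp\kappa$. Formula (\ref{eq:F}) follows.
\end{proof}

The count variance of an active neuron therefore changes with orientation by a factor
of at most $(1+\gamma)/(1-\gamma)$ in this limit, however sharply its rate is tuned. Up
to this factor, its Fano factor is the reciprocal of its rate times a constant. For
narrow tuning, the rise on the flanks survives averaging over a column.

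\begin{corollary}
There are constants $\delta,w_0,n_0>0$ with the following property. If $w\le w_0$ and
$nw\ge n_0$, then for all sufficiently large $\kappa$ there are a solution with
$J_s^2w\asymp1$, a window $T\in\cT$ and a column $\theta$ such that
\[
F_{1,0}(T)\le1-\delta,\qquad F_{1,\theta}(T)\ge1+\delta,\qquad
r_{1,\theta}\ge r_{1,0}/2 .
\]
For any $M>1$, with $w_0$ and $n_0$ depending on $M$, one can instead have
$F_{1,0}(T)\le1/M$ and $F_{1,\theta}(T)\ge M$ with $r_{1,\theta}\ge c_Mr_{1,0}$. Here
$c_M>0$ is independent of $n$, $\rho$ and $\kappa$.
\end{corollary}

\begin{proof}
Take the solutions of Theorem~\ref{th:attain} with $\max_{\cT}F_{1,0}=f$, and let $T$ be a
maximizing window. Then $\bar F(T)$ is bounded away from zero. Put $\Psi=\psi_1/\psi_0$.
Its derivative is the variance of a truncated normal variable, so $\Psi$ is strictly
increasing. It tends to 0 at $-\infty$. By Theorem~\ref{th:form} and (\ref{eq:static}),
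every subsequential limit satisfies
\[
\frac{F_{1,\theta}}{F_{1,0}}=(1+O(\theta^2))\frac{\Psi(z_0)}{\Psi(z(\theta))},\qquad
\frac{r_{1,\theta}}{r_{1,0}}=(1+O(\theta^2))\frac{\psi_1(z(\theta))}{\psi_1(z_0)} .
\]
Here $z(\theta)$ is given by (\ref{eq:z}), with $(z_0,z_1)$ in a compact subset of
$\mathbb{R}\times(0,\infty)$ that does not depend on $f$.

For a fixed $x_0>0$, small $w$ and large $nw$, there is a column with
$x_0w\le\sin\theta\le2x_0w$. Choose $x_0$ small and then $w_0$ small. The rate ratio is
then at least $2/3$, and the Fano ratio is at least a constant $R>1$. Taking
$f=R^{-1/2}$ proves the first assertion. For the second, choose $x_0$ so large that the
Fano ratio exceeds $2M^2$, and take $f=1/M$. The rate ratio is still bounded below in
terms of $x_0$.
\end{proof}

\section{Discussion}

In the mean field theory of \cite{LSHA}, the tuning width and the irregularity cannot
be chosen independently at a given synaptic strength. For a fixed range of counting
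windows, the smallest $J_s^2$ that permits a network Fano factor of 1 at some contrast
is of order $1/w$. A tuning curve half as wide thus needs, up to the constants in our
bounds, synapses stronger by a factor $\sqrt2$. The lower bound covers all contrasts
and all stationary symmetric solutions, so it does not depend on which solution an
iteration selects.

The rule that the Fano factor stays on one side of 1 is not a consequence of the
equations. The counterexample works for any generic weights with positive balanced
rates and nonzero entries, including those of \cite{LSHA}. The crossing occurs at
substantial rates, not in a nearly silent tail. Fano factors that dip at the preferred
stimulus have been recorded in area MT \cite{PA}. We do not claim that the present
mechanism explains those data.

Our constructions have limits. They use high contrast, where an active neuron fires
many spikes per membrane time constant, and a coupling adjusted close to its critical
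value. The crossing of the column-averaged Fano factor is proved only for narrow
tuning, and the window is chosen within the interval $\cT$. None of this contradicts
the computations of \cite{LSHA} at the parameters they examined. We have not computed
the constants, studied dynamical stability, or derived the mean field equations from a
finite network. Noisy external input or a refractory period would require a separate
analysis, since the former supplies fluctuations that do not pass through the active
columns and the latter caps the rates.

\section*{References}
\begin{thebibliography}{99}
\bibitem{LSHA} Lerchner A, Sterner G, Hertz J and Ahmadi M 2006 Mean field theory for a
balanced hypercolumn model of orientation selectivity in primary visual cortex
{\it Network} {\bf 17} 131 (we follow arXiv:q-bio/0403037)
\bibitem{vVS} van Vreeswijk C and Sompolinsky H 2005 Irregular activity in large networks
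of neurons {\it Methods and Models in Neurophysics} (Amsterdam: Elsevier)
\bibitem{STW} Soltanipour M, Treue S and Wolf F 2025 Emergent tuning heterogeneity in
cortical circuits is sensitive to cellular neuronal dynamics, arXiv:2511.03502
\bibitem{RD} Rosenbaum R and Doiron B 2014 Balanced networks of spiking neurons with
spatially dependent recurrent connections {\it Phys. Rev.} X {\bf 4} 021039
\bibitem{Lerchner06} Lerchner A \etal 2006 Response variability in balanced cortical
networks {\it Neural Comput.} {\bf 18} 634
\bibitem{vMvA} van Meegen A and van Albada S J 2019 A microscopic theory of intrinsic
timescales in spiking neural networks, arXiv:1909.01908
\bibitem{Wieland} Wieland S, Bernardi D, Schwalger T and Lindner B 2015 Slow fluctuations
in recurrent networks of spiking neurons {\it Phys. Rev.} E {\bf 92} 040901
\bibitem{MB} Moreno-Bote R 2014 Poisson-like spiking in circuits with probabilistic
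synapses {\it PLoS Comput. Biol.} {\bf 10} e1003522
\bibitem{BLM} Boucheron S, Lugosi G and Massart P 2013 {\it Concentration Inequalities}
(Oxford: Oxford University Press)
\bibitem{Fan} Fan K 1952 Fixed-point and minimax theorems in locally convex topological
linear spaces {\it Proc. Natl Acad. Sci. USA} {\bf 38} 121
\bibitem{Glicksberg} Glicksberg I L 1952 A further generalization of the Kakutani fixed
point theorem, with application to Nash equilibrium points {\it Proc. Am. Math. Soc.}
{\bf 3} 170
\bibitem{KS} Kadmon J and Sompolinsky H 2015 Transition to chaos in random neuronal
networks {\it Phys. Rev.} X {\bf 5} 041030
\bibitem{HH} Harish O and Hansel D 2015 Asynchronous rate chaos in spiking neuronal
circuits {\it PLoS Comput. Biol.} {\bf 11} e1004266
\bibitem{Janson} Janson S 1997 {\it Gaussian Hilbert Spaces} (Cambridge: Cambridge
University Press)
\bibitem{GL} Ghosh S and Lebowitz J L 2018 Generalized stealthy hyperuniform processes:
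maximal rigidity and the bounded holes conjecture {\it Commun. Math. Phys.} {\bf 363} 97
\bibitem{PA} Ponce-Alvarez A, Thiele A, Albright T D, Stoner G R and Deco G 2013
Stimulus-dependent variability and noise correlations in cortical MT neurons
{\it Proc. Natl Acad. Sci. USA} {\bf 110} 13162
\end{thebibliography}

\end{document}
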